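# The Price of the Order in Conditional U-statistics: Sharp Rates for Arbitrary Models, Intrinsic Dimension and Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

*The conditional U-statistics of Stute (Ann. Probab.* **19**, *812–825, 1991) estimate*

$$r(\mathbf t)=\mathbb E[\varphi(Y_1,\dots,Y_m)\mid (X_1,\dots,X_m)=\mathbf t].$$

*We ask how much harder this is than ordinary regression when $r$, as a function of each single argument, lies in a class $\mathscr S$. The class and the design are arbitrary. Suppose that ordinary regression over $\mathscr S$ is possible at the rate $n^{-\beta}$ in $L_p$. We prove that, up to logarithms, the worst minimax rate at order $m\ge2$ is $n^{-\gamma}$, where $\gamma=\beta(1+2\beta)/(1+p\beta)$ for $2\le p\le 1/(2\beta^2)$ and $\gamma=\beta(2\beta)^m$ in the uniform norm. Thus the order costs nothing in $L_2$, can cost a power of $n$ for every $p>2$, and can make the uniform exponent decay geometrically. The upper bounds rest on an oracle inequality that involves only the one-variable sections of $r$, needs only conditional second moments, and assumes nothing about the design. It gives one estimator that adapts to smoothness, intrinsic dimension and sparse projection pursuit structure at every order. The upper bounds extend to right-censored responses.*

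*Keywords:* conditional U-statistics, minimax rates, oracle inequalities, intrinsic dimension, mutual information, censored data.

## 1 Introduction

Since Hoeffding (1948), U-statistics have been the standard estimators of parameters defined through several independent observations; see de la Peña and Giné (1999). Stute (1991) brought covariates into this theory. Let $(X_i,Y_i)$, $i\ge1$, be independent with common law $P$ on a product $\mathcal X\times\mathcal Y$ of measurable spaces, and let $\mu$ be the law of $X_1$. For a measurable kernel $\varphi:\mathcal Y^m\to\mathbb R$, the target is

$$r(\mathbf t)=\mathbb E\big(\varphi(Y_1,\dots,Y_m)\mid (X_1,\dots,X_m)=\mathbf t\big),\qquad \mathbf t\in\mathcal X^m. \tag{1.1}$$

Write $I(m,n)$ for the set of $m$-tuples of distinct indices in $\{1,\dots,n\}$. Stute's estimator is a local average of the values $\varphi(Y_{\mathbf i})$, $\mathbf i\in I(m,n)$, with a bandwidth $h$. Sen (1994) obtained uniform rates for it, and Dony and Mason (2008) made them uniform in $h$.

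Bouzebda, El-hadjali and Ferfache (2023) asked whether the curse of dimensionality can be eased in this problem. For $\mathcal X=\mathbb R^d$, they gave uniform bounds with normalization $nh^{m(2d-d_{\rm vol}+\varepsilon)}$, where $d_{\rm vol}$ is the volume dimension of Kim et al. (2019), and they treated censored responses. Their Remark 2.10 points to the other usual remedies: additive, single-index and projection pursuit models. This raises a general question. If some structure makes ordinary regression feasible, what does it guarantee at order $m$?

For Hölder classes and regular design densities, the rate involves $d$ rather than $md$. Graham, Niu and Powell (2021) proved matching bounds for dyadic regression, and Ding (2026) extended the upper bounds to every order. Clémençon, Lugosi and Vayatis (2008) and Zhou et al. (2023) analysed empirical minimization of pairwise risks. The idea of measuring complexity on one-variable slices appears in Livni and Mansour (2019) and in Coregliano and Malliaris (2024), who characterize agnostic learnability of finite-valued hypotheses in this way. None of these works compares the minimax rates of different orders for a general class.

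The usual methods do not give such a comparison. A nonlinear regression estimator cannot be applied one argument at a time, because for fixed $Y_2$ the regression of $\varphi(Y_1,Y_2)$ on $X_1$ is not a section of $r$ and need have no structure. The entropy of the class of all possible $r$ can be the $m$th power of the entropy of its sections. Least squares can be suboptimal for large classes even when $m=1$ (Birgé and Massart, 1993).

The purpose of this paper is to make the comparison for arbitrary classes and designs, and to show that it is sharp. Our main device is to give the statistician a hint that nearly reveals $r$, and then remove it gradually. At each step the hint is replaced by simulated replicates of a few future observations. The new hint is almost as useful as the old one, but carries half as much information. After $O(\log n)$ steps it can be discarded.

The remaining ingredients are classical: the chain rule argument and the entropy bounds of Yang and Barron (1999), Maurey's sampling method (Pisier, 1981), the ghost sample of Vapnik and Chervonenkis (1971), and the median of means (Nemirovsky and Yudin, 1983). The lower bounds use the standard secret sharing device of writing a sign as a product of random signs.

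The paper is organized as follows. Section 2 states the main results. Section 3 treats censoring and gives examples of kernels. Section 4 deals with adaptation to intrinsic dimension and with discrimination. Section 5 lists open questions. The proofs are in Section 6, and the Appendix states the standard results that they use.

## 2 Main Results

For $1\le j\le m$ and $\mathbf x\in\mathcal X^{m-1}$, the *section* $r_{j,\mathbf x}$ is the function on $\mathcal X$ obtained by fixing all arguments of $r$ except the $j$th at $\mathbf x$. We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$ or $L_p(\mu^m)$, and $a_n\lessapprox b_n$ if $a_n\le C(\log n)^Cb_n$ for some $C$ and all large $n$.

A *model* is a pair $(\mu,\mathscr S)$, where $\mathscr S$ is a class of measurable functions $\mathcal X\to[-1/2,1/2]$. Let $\mathscr S^{[m]}$ be the class of measurable functions on $\mathcal X^m$ whose sections all lie in $\mathscr S$. The minimax risk of order $m$ is

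$$R_{m,p}(n)=\sup_{\varphi}\ \inf_{\widehat r}\ \sup_{P}\ \mathbb E\|\widehat r-r\|_p. \tag{2.1}$$

The first supremum is over response spaces and kernels with $|\varphi|\le1$. The infimum is over estimators based on $n$ observations. The last supremum is over laws with marginal $\mu$ for which $r$ has a version in $\mathscr S^{[m]}$. Thus $R_{1,p}$ is the minimax risk of ordinary regression over $\mathscr S$ with responses in $[-1,1]$.

Fix $0<\beta<1/2$ and $2\le p\le\infty$.

**ASSUMPTION 1.** *There is a constant $C_0$ such that $R_{1,p}(n)\le C_0n^{-\beta}$ for all $n\ge1$.*

**THEOREM 2.1.** *Let $m\ge2$, and put*

$$\gamma=\begin{cases}\beta\,\dfrac{1+2\beta}{1+p\beta}&\text{if } 2\le p\le \dfrac1{2\beta^2},\\[2ex] \beta\,(2\beta)^m&\text{if } p=\infty.\end{cases} \tag{2.2}$$

*(i) Every model satisfying Assumption 1 has $R_{m,p}(n)\lessapprox n^{-\gamma}$.*

*(ii) Some model on a countable space satisfies Assumption 1 and has $R_{m,p}(n)\gtrapprox n^{-\gamma}$.*

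*For $1/(2\beta^2)<p<\infty$, statement (i) holds with the exponent $\max\{1/p,\beta(2\beta)^m\}$ and statement (ii) with the exponent $2\beta^2$.*

The exponent in (ii) is smaller than $\beta$ whenever $p>2$, so we obtain a dichotomy.

**COROLLARY 2.2.** *Let $m\ge2$ and $2\le p\le\infty$. Assumption 1 implies $R_{m,p}(n)\lessapprox n^{-\beta}$ for every model if and only if $p=2$.*

The upper bounds follow from an inequality that requires no model at all.

**ASSUMPTION 2.** *$\mathbb E(\varphi^2(Y_1,\dots,Y_m)\mid X_1,\dots,X_m)\le1$ almost surely.*

A *dictionary* is a countable set $\mathscr D$ of measurable functions $\mathcal X\to[-1,1]$. We equip it with weights $\Delta_j(\mathbf x,f)\in[1,\infty]$ such that

$$\sum_{f\in\mathscr D}e^{-\Delta_j(\mathbf x,f)}\le1\qquad\text{for all } j\le m,\ \mathbf x\in\mathcal X^{m-1}. \tag{2.3}$$

The weights may depend on $\mathbf x$, but only through the cells that contain its coordinates in some finite measurable partition of $\mathcal X$. Define

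$$\rho_{n,p}(r)=\sum_{j=1}^m\int\inf_{f\in\mathscr D}\Big\{\|r_{j,\mathbf x}-f\|_p^p+\frac{\Delta_j(\mathbf x,f)}n\Big\}\,\mu^{m-1}(d\mathbf x). \tag{2.4}$$

This is an index of resolvability in the sense of Barron and Cover (1991), averaged over the sections.

**THEOREM 2.3.** *Let $m\ge1$, $n\ge2$ and $2\le p<\infty$. For every weighted dictionary there is an estimator $\widehat r_n$ such that, for all $P$ and $\varphi$ satisfying Assumption 2,*

$$\mathbb E\|\widehat r_n-r\|_p^p\le C(\log n)^{p+8}\rho_{n,p}(r), \tag{2.5}$$

*where $C$ depends only on $m$ and $p$. The estimator is a function of $(X_i)_{i\le n}$ and $(\varphi(Y_{\mathbf i}))_{\mathbf i\in I(m,n)}$, and does not use $\mu$. It takes finitely many values, each constant on the products of cells of a finite partition of $\mathcal X$.*

**REMARK 2.4.** Take $\beta=1/3$ and $m=2$. The worst exponents are $1/3$ in $L_2$, $5/21$ in $L_4$ and $4/27$ in the uniform norm. The last is below the exponent $1/4$ obtained by doubling the dimension in univariate Lipschitz regression. So even the rule of replacing $d$ by $md$ is too optimistic for uniform estimation over general models. Theorem 2.1 nevertheless shows that a polynomial uniform rate at order one always yields a polynomial uniform rate at every order.

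**REMARK 2.5.** Assumption 1 forces $\|f-f'\|_p\le C\|f-f'\|_2^{2\beta}$ on $\mathscr S$. The uniform exponent arises from applying this inequality once per argument to an $L_2$ error of size $n^{-\beta}$. For $m=1$ that procedure is wasteful, since it gives $2\beta^2$ instead of $\beta$. From $m=2$ on, it cannot be improved.

## 3 Extension to the Censored Case

Let $Y$ be a nonnegative lifetime and $C$ a nonnegative censoring time with distribution function $G$. We observe independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathbb 1\{Y\le C\}$. The target is still (1.1). As in Bouzebda, El-hadjali and Ferfache (2023), we assume independent censoring and a truncated kernel.

**(A.1)** $C$ is independent of $(X,Y)$, and $Y$ has a continuous distribution function.

**(A.2)** $|\varphi|\le1$, and $\varphi$ vanishes outside $[0,\tau_0]^m$, where $\mathbb P(Z>\tau_0)\ge h_0$ for a known $h_0>0$.

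Let $G^*$ be the Kaplan–Meier estimator of $G$ computed from the first half of the sample, and put $\widehat S=\max(1-G^*,h_0)$. On the second half we use the inverse probability weighted kernel of Datta, Bandyopadhyay and Satten (2010), scaled to be bounded by one:

$$\Phi=h_0^m\,\varphi(Z_1,\dots,Z_m)\prod_{j=1}^m\frac{\delta_j}{\widehat S(Z_j)}. \tag{3.1}$$

**THEOREM 3.1.** *Under (A.1) and (A.2), inequality (2.5) holds for an estimator based on the censored sample, with a constant that also depends on $h_0$. The upper bounds of Theorem 2.1 and Corollary 4.1 remain valid.*

### 3.1. Examples of U-statistics

**EXAMPLE 3.2.** For $\varphi(y_1,y_2)=\mathbb 1\{y_1<y_2\le\tau_0\}$, the function $r$ is the probability that two subjects with given covariates both fail by time $\tau_0$, in a given order. Theorem 3.1 applies.

**EXAMPLE 3.3.** The variance kernel $(y_1-y_2)^2/2$ satisfies Assumption 2, after scaling, whenever $\mathbb E(Y^4\mid X)$ is bounded.

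**EXAMPLE 3.4.** The estimator of Theorem 2.3 sees only the covariates and the array $\varphi(Y_{\mathbf i})$. It therefore applies to outcomes attached to pairs or triples in a network, when the $Y_i$ are latent and $\varphi$ is unknown.

## 4 The Choice of the Dictionary

One dictionary can cover many structural assumptions at once. Let $\mathcal X=[-1,1]^d$. Let $\mathscr D$ consist of all finite sums $\sum_kQ_k(B_kx)$, truncated to $[-1,1]$, where:

- each $B_k$ is a rational matrix with $d$ columns;
- each $Q_k$ is a polynomial with rational coefficients on each of finitely many disjoint dyadic cubes, and vanishes elsewhere.

Encode such a function by a word over a fixed alphabet of size $A$, listing the nonzero matrix entries with their positions, the cubes and the coefficients. Let its weight be $\log(2A)$ times the length of its shortest word. Then (2.3) holds.

**ASSUMPTION 3.** *Every section has the form $r_{j,\mathbf x}=\sum_{k=1}^KH_k(B_k\,\cdot)$. Here $H_k:\mathbb R^{d_1}\to\mathbb R$ has Hölder norm of order $s>0$ at most $L$. The matrix $B_k$ has at most $k_0$ nonzero entries, all in $[-1,1]$. For every $h\in(0,1]$, the set $B_k(\operatorname{supp}\mu)$ can be covered by $Lh^{-d_0}$ cubes of side $h$. Both $H_k$ and $B_k$ may depend on $(j,\mathbf x)$ in any way.*

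**COROLLARY 4.1.** *Under Assumptions 2 and 3, the estimator of Theorem 2.3 with this dictionary and $p=2$ satisfies*

$$\mathbb E\|\widehat r_n-r\|_2^2\le C(\log n)^{11}\Big\{n^{-2s/(2s+d_0)}+\frac{k_0\log(ed)}n\Big\},$$

*where $C$ depends only on $m,K,L,s,d_0,d_1$. The estimator depends only on $n$, $m$ and $d$.*

For instance, take $K=1$ and let $B_1$ be the identity. If balls of radius $h$ centred on the support have mass comparable to $h^{d_0}$, then $d_0$ is the volume dimension. Taking $d_0=d_1=1$ gives single-index and projection pursuit models whose directions may change with the other arguments. In no case does $m$ enter the exponent.

### 4.1. Discrimination

Suppose that $\varphi$ takes finitely many values $a$, to be predicted from $(X_1,\dots,X_m)$, as in Stute (1994). Let $r^a$ be the regression function of the kernel $\mathbb 1\{\varphi=a\}$, and predict a value that maximizes $\widehat r^{\,a}_n$. The error probability exceeds the Bayes risk by at most $\sum_a\mathbb E\|\widehat r_n^{\,a}-r^a\|_1$. By Theorem 2.3, this is at most $C(\log n)^5\sum_a\rho_{n,2}(r^a)^{1/2}$.

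## 5 Concluding Remarks and Future Works

In $L_2$, any structure that gives a polynomial rate in ordinary regression gives the same rate, up to logarithms, at every order. In stronger norms this fails, and we have found the exact loss for $2\le p\le1/(2\beta^2)$ and for $p=\infty$.

Several questions remain open. Our bounds do not match for $1/(2\beta^2)<p<\infty$. The extremal models are built for the purpose and are not convex, so convexity may lower the price. We do not know whether any logarithm is needed in (2.5). Finally, the estimator comes from a minimax theorem, and we make no claim that it can be computed efficiently.

## 6 Mathematical Developments

In Sections 6.1–6.4, the letters $C$ and $c$ denote positive constants that depend only on $m$ and $p$. Since $\rho_{n,p}\ge1/n$ and $|r|\le1$, we may assume there that $n$ is large.

### 6.1. Reduction to a Finite Bayesian Problem

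Add one to all weights and adjoin the zero function with weight one. Then replace by $\infty$ every weight larger than $n+1$; a function with such a weight does no better than zero in (2.4). Only finitely many functions now have a finite weight. Round their values to multiples of $1/n$, keeping the smallest weight if two functions merge. Refine the partition so that all of them are constant on its cells. These changes preserve (2.3) and multiply $\rho=\rho_{n,p}(r)$ by at most $C$.

Let $E_j$ be conditional expectation given the partition, acting on the $j$th argument. It is a contraction of $L_p$ that fixes the dictionary. Hence $\|r-E_jr\|_p^p\le C\rho$, and by telescoping $\|r-E_1\cdots E_mr\|_p^p\le C\rho$.

Next round $\varphi$ toward zero to a multiple of $1/n$, and replace it by zero where $|\varphi|>n$. This preserves Assumption 2 and changes $r$ by at most $2/n$. So the regression function $r_0$ of the new kernel, given the cells of the covariates, satisfies $\|r_0-r\|_p^p\le C\rho$ and $\rho_{n,p}(r_0)\le C\rho$. We may therefore assume that $\mathcal X$ and $\mathscr D$ are finite, and that $\varphi$ takes its values in a fixed finite set.

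The data now take finitely many values. Estimators with values in $[-1,1]$ form a compact convex subset of a Euclidean space. For each $\theta=(P,\varphi)$, the left side of (2.5) is convex and continuous on that set. By compactness, it suffices to obtain (2.5) simultaneously for any finite family of $\theta$. By Theorem 7.1, it suffices to obtain it on average under any prior on that family.

Fix such a prior and let $\theta$ be drawn from it. Write $r_\theta$ for a version of the regression function bounded by one, and $\bar\rho$ for the prior mean of $\rho_{n,p}(r_\theta)$. Let $f_{\theta,j,\mathbf x}$ attain the infimum in (2.4). Draw $m$ further covariates and put

$$X^*=(X_{n+1},\dots,X_{n+m}),\qquad r^*=r_\theta(X^*),\qquad A_{\mathbf i}=\varphi(Y_{\mathbf i}),$$

$$O_t=\big((X_i)_{i\le n+m},\ (A_{\mathbf i})_{\mathbf i\in I(m,t)}\big),\qquad 0\le t\le n.$$

For random variables, $\|\cdot\|_p$ denotes the $L_p$ norm on the underlying probability space. The variable $\mathbb E(r^*\mid O_t)$ is an estimator evaluated at $X^*$. With $e_t=\|r^*-\mathbb E(r^*\mid O_t)\|_p$, it remains to prove that

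$$\min_{t\le n}e_t^p\le C(\log n)^{p+8}\bar\rho. \tag{6.1}$$

### 6.2. Hints

A *hint at time $t$* is a finite-valued random variable $W$ whose conditional law given $(\theta,O_n)$ depends only on $(\theta,O_t)$, and is unchanged when $X_{t+1},\dots,X_{n+m}$ are permuted. It is then a hint at all later times. Moreover, the law of $(\theta,O_t,W)$ is invariant under these permutations.

Write $\mathsf I$ for mutual information and $\iota(t')=\mathsf I(W;\theta\mid O_{t'})$. For $t\le t'\le t''$, we have $\mathsf I(W;O_{t''}\mid\theta,O_{t'})=0$. Expanding $\mathsf I(W;\theta,O_{t''}\mid O_{t'})$ in two ways therefore gives

$$\mathsf I(W;O_{t''}\mid O_{t'})=\iota(t')-\iota(t''). \tag{6.2}$$

In particular, $\iota$ is nonincreasing from time $t$ on.

Let $N=4^\Lambda$ be the largest power of four not exceeding $c_1n/(\log n)^4$, where $c_1$ is a small constant chosen in Section 6.4. Let $b$ be the smallest odd integer larger than $8\log n$, and put $u=8mb(\Lambda+1)N$.

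**LEMMA 6.1.** *Let $W$ be a hint at time $t_0$, and suppose that $t_1=t_0+2u\le n/2$. Let $z$ be a function of $O_{t_0}$, let $e=\|r^*-z\|_p$, and let $M\ge1$ be an integer. There is a hint $W'$ at time $t_1$ such that*

$$\mathsf I(W';\theta\mid O_{t_1})\le\tfrac12\,\mathsf I(W;\theta\mid O_{t_0}), \tag{6.3}$$

$$\|\mathbb E(r^*\mid O_{t_1},W')-z\|_p\ge\|\mathbb E(r^*\mid O_{t_0},W)-z\|_p-\eta, \tag{6.4}$$

*where $\eta^p=C\log n\,\{e^pM^{-p/2}+M(n/N)\bar\rho\}$.*

### 6.3. Proof of Lemma 6.1

*Step 1: the new hint.* For $0\le\ell\le\Lambda$, put

$$\lambda_\ell=2^{-\ell},\qquad L_\ell=N\lambda_\ell^2,\qquad T_\ell=4b/\lambda_\ell^2,$$

so that $\sum_\ell mL_\ell T_\ell=u/2$. Since $\iota$ is nonnegative and nonincreasing,

$$\sum_{t=t_0}^{t_0+u-1}\{\iota(t)-\iota(t+mL_\ell)\}\le mL_\ell\,\iota(t_0).$$

Hence there is a nonrandom $t\in[t_0,t_0+u)$ with

$$\sum_\ell T_\ell\{\iota(t)-\iota(t+mL_\ell)\}\le\iota(t_0)/2. \tag{6.5}$$

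For each $\ell$, split $\{t+1,\dots,t+mL_\ell\}$ into blocks $S_1^\ell,\dots,S_m^\ell$ of size $L_\ell$. Let $\mathbf A_\ell$ be the array of the $A_{\mathbf i}$ with $\mathbf i\in S_1^\ell\times\dots\times S_m^\ell$. Using fresh randomness, draw $T_\ell$ independent replicates from the conditional law of $\mathbf A_\ell$ given $(O_t,W)$, independently for each $\ell$. Let $W'$ be the collection of all replicates.

The joint law of $(O_t,W,\mathbf A_\ell)$ is invariant under permutations of the covariates with index larger than $t+mN$. So these conditional laws are invariant too, and $W'$ is a hint at time $t+mN\le t_1$.

*Step 2: its information.* Given $(O_t,W)$, the replicates are independent of one another and of $(\theta,O_n)$. By data processing and subadditivity of entropy,

$$\mathsf I(W';\theta\mid O_{t_1})\le\mathsf I(W';\theta,O_{t_1}\mid O_t)\le\mathsf I(W';W\mid O_t)\le\sum_\ell T_\ell\,\mathsf I(\mathbf A_\ell;W\mid O_t).$$

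The array $\mathbf A_\ell$ is a function of $O_{t+mL_\ell}$. Thus (6.2) and (6.5) give (6.3).

*Step 3: reduction to two posterior means.* Define a random function on $\mathcal X^m$ by $g=\mathbb E(r_\theta\mid O_t,W)$. Draw $\widetilde W$ afresh from the conditional law of $W$ given $(O_t,W')$. Let $\widetilde g$ be obtained from $\widetilde W$ as $g$ is from $W$, and put $v=g-\widetilde g$.

We have $\mathbb E(r^*\mid O_t,W')=\mathbb E(g(X^*)\mid O_t,W')$. By Jensen's inequality, this variable is within $\|v(X^*)\|_p$ of $g(X^*)$ in $L_p$. Two more applications of Jensen's inequality give

$$\begin{aligned}\|\mathbb E(r^*\mid O_{t_0},W)-z\|_p&\le\|g(X^*)-z\|_p\\&\le\|\mathbb E(r^*\mid O_t,W')-z\|_p+\|v(X^*)\|_p\\&\le\|\mathbb E(r^*\mid O_{t_1},W')-z\|_p+\|v(X^*)\|_p.\end{aligned}$$

It remains to show that $\|v(X^*)\|_p\le\eta$.

*Step 4: $v$ is small on the replicated grid.* Fix $\ell$ and drop it from the notation. Let $\mathbf i\in S_1\times\dots\times S_m$. Given $(O_t,W)$, the replicates of $A_{\mathbf i}$ are independent, with mean $g(X_{\mathbf i})$ and variance at most one.

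Split them into $b$ groups of size $4/\lambda^2$. By Chebyshev's inequality, each group mean misses $g(X_{\mathbf i})$ by more than $\lambda$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-b/8}\le1/n$. The median is a function of $W'$, and $(O_t,W',\widetilde W)$ has the law of $(O_t,W',W)$. The same bound therefore holds for $\widetilde g$, and

$$\mathbb P\big(|v(X_{\mathbf i})|>2\lambda\big)\le2/n. \tag{6.6}$$

*Step 5: approximation of the sections of $v$.* Draw $\theta_1,\dots,\theta_M$ independently from the posterior given $(O_t,W)$. Draw $\widetilde\theta_1,\dots,\widetilde\theta_M$ in the same way using $\widetilde W$. Each of $(\theta_a,O_t,W)$ and $(\widetilde\theta_a,O_t,\widetilde W)$ has the law of $(\theta,O_t,W)$.

Let $\mathbf i$ be any tuple of distinct indices larger than $t$. Fix $j$, and let $\mathbf x$ be $X_{\mathbf i}$ without its $j$th coordinate. Put

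$$F=\frac1M\sum_{a=1}^M\big(f_{\theta_a,j,\mathbf x}-f_{\widetilde\theta_a,j,\mathbf x}\big).$$

This function is specified by a list of $2M$ dictionary elements. Let $\Delta(F)$ be the sum of their weights $\Delta_j(\mathbf x,\cdot)$.

By permutation invariance, $\|(r_\theta-g)(X_{\mathbf i})\|_p=\|r^*-g(X^*)\|_p\le2e$. Apply Theorem 7.2 conditionally on $(O_t,W)$. It shows that $M^{-1}\sum_ar_{\theta_a}(X_{\mathbf i})$ is within $CeM^{-1/2}$ of $g(X_{\mathbf i})$ in $L_p$, and likewise for $\widetilde g$. The definition of $\bar\rho$ now gives

$$\mathbb E|v(X_{\mathbf i})-F(X_{i_j})|^p\le\zeta:=C(e^pM^{-p/2}+\bar\rho),\qquad \mathbb E\Delta(F)\le2Mn\bar\rho. \tag{6.7}$$

*Step 6: leaving the grid one argument at a time.* Choose disjoint blocks $S'_1,\dots,S'_m$, each of $L$ indices larger than $n/2$. For $0\le j\le m$, let $\alpha_j$ be the average of

$$\mathbb P\big(|v(X_{\mathbf i})|>(2j+2)\lambda\big)\quad\text{over}\quad \mathbf i\in S_1'\times\dots\times S_j'\times S_{j+1}\times\dots\times S_m.$$

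By (6.6), $\alpha_0\le2/n$. The joint law of $v$ and $(X_i)_{i>n/2}$ is invariant under permutations of these covariates. Hence $\alpha_m=\mathbb P(|v(X^*)|>(2m+2)\lambda)$.

Fix $j\ge1$ and all indices of $\mathbf i$ except the $j$th. This determines $\mathbf x$ and $F$. For any list of $2M$ dictionary elements, form the corresponding function $F_0$. Let $V(F_0)$ and $V'(F_0)$ count the indices $i$ in $S_j$ and in $S_j'$, respectively, for which $|F_0(X_i)|>(2j+1)\lambda$.

Given $(\theta,\mathbf x)$, these two counts are independent binomial variables with the same parameters. Since $e^{1/3}+e^{-2/3}<2$,

$$\mathbb E\big[\exp\{(V'(F_0)-2V(F_0))/3\}\mid\theta,\mathbf x\big]\le1.$$

By (2.3), the sum of $e^{-\Delta(F_0)}$ over all lists is at most one. Jensen's inequality then gives

$$\mathbb E\max_{F_0}\{(V'(F_0)-2V(F_0))/3-\Delta(F_0)\}\le0.$$

In particular, $\mathbb EV'(F)\le2\,\mathbb EV(F)+3\,\mathbb E\Delta(F)$, however $F$ depends on the covariates.

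By (6.7), $v$ and $F$ differ by more than $\lambda$ at a given index with probability at most $\zeta/\lambda^p$. Averaging over the fixed indices, we obtain

$$\alpha_j\le2\alpha_{j-1}+\frac{3\zeta}{\lambda^p}+\frac{6Mn\bar\rho}{L}.$$

Since $\lambda^p/L\le1/N$ and $n\bar\rho\ge1$, it follows that for every $\ell$,

$$\lambda_\ell^p\,\mathbb P\big(|v(X^*)|>(2m+2)\lambda_\ell\big)\le C\{e^pM^{-p/2}+M(n/N)\bar\rho\}.$$

Finally, $|v|\le2$ and $\lambda_\Lambda^p\le1/N$. Summing over the $\Lambda+1\le C\log n$ levels gives $\mathbb E|v(X^*)|^p\le\eta^p$. $\square$

### 6.4. Proof of Theorem 2.3

Let $W_0$ be the function on $\mathcal X^m$ that equals $r_\theta$, rounded to the nearest multiple of $1/n$, on $\{X_1,\dots,X_{n+m}\}^m$, and vanishes elsewhere. It is a hint at time $0$. Its conditional entropy given the covariates is at most $\iota_0=(n+m)^m\log(2n+1)$.

Put $J=\lceil\log_2(n\iota_0)\rceil\le C\log n$. Choose $c_1$ so small that $2uJ\lceil\log_2n\rceil\le n/2$.

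Let $t'=t+2uJ\le n/2$, and take $z=\mathbb E(r^*\mid O_t)$, so that $e=e_t$. We have $\|\mathbb E(r^*\mid O_t,W_0)-z\|_p\ge e_t-1/n$. Apply Lemma 6.1 $J$ times with this $z$. We obtain a hint $W_J$ at time $t'$ such that

$$\mathsf I(W_J;\theta\mid O_{t'})\le1/n,\qquad \|\mathbb E(r^*\mid O_{t'},W_J)-z\|_p\ge e_t-1/n-J\eta.$$

By Pinsker's inequality,

$$\mathbb E\,|\mathbb E(r^*\mid O_{t'},W_J)-\mathbb E(r^*\mid O_{t'})|^2\le2/n.$$

The difference is bounded by two, so its $p$th moment is at most $C/n\le C\eta^p$. Thus $y=\mathbb E(r^*\mid O_{t'})-z$ satisfies $\|y\|_p\ge e_t-CJ\eta$.

For $p\ge2$ and real $x,y$, Taylor's formula gives

$$|x|^p\ge|y|^p+p|y|^{p-2}y(x-y)+c|x-y|^p.$$

Take $x=r^*-z$. The middle term has mean zero, so

$$c\,e_{t'}^p\le e_t^p-\|y\|_p^p\le Ce_t^{p-1}J\eta. \tag{6.8}$$

Now choose $M=\lceil C_2(\log n)^3\rceil$. Since $1+1/p\le3/2$ and $n/N\le C(\log n)^4$,

$$J\eta\le CC_2^{-1/2}e_t+C\{C_2(\log n)^{p+8}\bar\rho\}^{1/p}.$$

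For a large enough constant $C_2$, inequality (6.8) shows that either $e_t^p\le C(\log n)^{p+8}\bar\rho$ or $e_{t'}\le e_t/2$.

Start from $t=0$, where $e_0\le2$, and repeat this at most $\lceil\log_2n\rceil$ times. Either the first alternative occurs, or the error falls to at most $2/n$. In both cases (6.1) holds. The last assertion of the theorem follows from the reduction in Section 6.1. $\square$

### 6.5. Proof of Theorem 2.1: the Upper Bounds

Constants may now also depend on $\beta$ and $C_0$.

**LEMMA 6.2.** *Under Assumption 1 there is a constant $C_1$ with the following properties.*

*(a) For all $f,f'\in\mathscr S$, we have $\|f-f'\|_p\le C_1\|f-f'\|_2^{2\beta}$.*

*(b) Let $0<\epsilon\le1$. If $\mathscr F\subset\mathscr S$ is $\epsilon$-separated in $L_p$ and has $L_2$-diameter at most $\varrho$, then $\log|\mathscr F|\le C_1(1+\varrho^2\epsilon^{-1/\beta})$.*

*Proof.* Take responses $\pm1$ with conditional mean $f(X)$. As $|f|\le1/2$, the Kullback–Leibler divergence between two such laws is at most $\frac43\|f-f'\|_2^2$.

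For (a), let $\varrho=\|f-f'\|_2$. We may assume $0<\varrho\le1/2$. With $n=\lfloor1/(4\varrho^2)\rfloor$ observations, the two laws are at total variation distance at most $1/2$. Theorem 7.3(b) gives $\|f-f'\|_p\le4C_0n^{-\beta}$.

For (b), take $n=\lceil(8C_0/\epsilon)^{1/\beta}\rceil$. By Assumption 1 and Markov's inequality, some estimator identifies every member of $\mathscr F$ with probability at least $1/2$. Theorem 7.3(c), applied to finite subsets, gives $\log|\mathscr F|\le2(\frac43n\varrho^2+\log2)$. $\square$

*A pilot estimator.* By (b), a subset of $\mathscr S$ of $L_2$-diameter at most $4\epsilon$ is covered by $\exp(C\epsilon^{2-1/\beta})$ balls of $L_2$-radius $\epsilon$. Apply this along dyadic radii. Since $1/\beta>2$, the class $\mathscr S$ has an $\epsilon$-net in $L_2$ with at most $\exp(C\epsilon^{2-1/\beta})$ elements.

Use such a net, with $\epsilon=n^{-\beta}$ and equal weights, in the $L_2$ case of Theorem 2.3. The first half of the sample then gives an estimator $\widetilde r$ with

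$$\mathbb E\|\widetilde r-r\|_2^2\lessapprox n^{-2\beta}, \tag{6.9}$$

uniformly over the kernels and laws in (2.1).

*Finite $p$.* Condition on $\widetilde r$. It takes finitely many values, and each has finitely many distinct sections. Let $0<\epsilon\le1$. For each section $w$ of $\widetilde r$ and each integer $k\ge1$, choose a maximal $\epsilon$-separated subset $\mathscr F_{w,k}$, in $L_p$, of

$$\{f\in\mathscr S:\|f-w\|_2^2\le k\epsilon^{1/\beta}\}.$$

By (b), $\log|\mathscr F_{w,k}|\le5C_1k$. Let $\mathscr D$ be the union of these sets. For $w=\widetilde r_{j,\mathbf x}$, put $\Delta_j(\mathbf x,f)=(5C_1+1)k$, where $k$ is the least integer with $f\in\mathscr F_{w,k}$. Put $\Delta_j(\mathbf x,f)=\infty$ if there is no such $k$. Then (2.3) holds.

The section $r_{j,\mathbf x}$ is within $\epsilon$ of $\mathscr F_{w,k}$ for some $k\le1+\epsilon^{-1/\beta}\|r_{j,\mathbf x}-w\|_2^2$. Apply Theorem 2.3 to the second half of the sample and use (6.9). We obtain

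$$\mathbb E\|\widehat r-r\|_p^p\lessapprox\epsilon^p+n^{-1}+\epsilon^{-1/\beta}n^{-1-2\beta}.$$

Take $\epsilon=n^{-\beta(1+2\beta)/(1+p\beta)}$. The right side becomes $2\epsilon^p+n^{-1}$, and $\epsilon^p\ge n^{-1}$ exactly when $p\le1/(2\beta^2)$. This proves (i) in that range, and gives the exponent $1/p$ for larger finite $p$.

*The exponent $\beta(2\beta)^m$.* Let $2\le p\le\infty$. Choose $\bar r\in\mathscr S^{[m]}$ whose $L_2$ distance to $\widetilde r$ is within $1/n$ of the infimum, and put $v=\bar r-r$. By (6.9), $\mathbb E\|v\|_2\lessapprox n^{-\beta}$.

Let $V_j(x_{j+1},\dots,x_m)$ be the $L_2$ norm of $v$ in its first $j$ arguments, so that $V_0=|v|$ and $V_m=\|v\|_2$. Minkowski's integral inequality, Lemma 6.2(a) and Jensen's inequality give

$$\|V_{j-1}\|_{L_p(dx_j)}^2\le\int\|v\|^2_{L_p(dx_j)}\,d\mu^{j-1}\le C_1^2\int\|v\|_{L_2(dx_j)}^{4\beta}\,d\mu^{j-1}\le C_1^2V_j^{4\beta}.$$

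Hence $\|V_{j-1}\|_p\le C_1\|V_j\|_p^{2\beta}$, and so $\|v\|_p\le C\|v\|_2^{(2\beta)^m}$. Taking expectations and using concavity completes the proof of the upper bounds. $\square$

### 6.6. Proof of Theorem 2.1: the Lower Bounds

The model is a disjoint union of blocks, one for each power of two $n\ge n_0$, where $n_0$ is large. Block $n$ has mass $\pi_n$ proportional to $(\log n)^{-2}$. Within a block, the values of a function at some rare points are encoded in its values at the common points. The code can be read at order one, but can be masked at higher orders.

*Step 1: the model.* For block $n$, put

$$\tau=(\log n)^{-2/(1-2\beta)},\qquad \kappa=\log_2n+3,\qquad K=\lceil n^{1-2\beta}\rceil,\qquad a_0=\tau n^{-\beta}.$$

Choose $\nu$, $k$ and $a_1,\dots,a_\nu$ as follows, and set $a_i=0$ for $i>\nu$.

| Range of $p$ | $\nu$ | $k$ | Amplitudes |
|---|---|---|---|
| $2\le p\le1/(2\beta^2)$ | $1$ | $\lfloor n^{1-p\gamma}\rfloor$ | $a_1=\tau$ |
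| $1/(2\beta^2)<p<\infty$ | $1$ | $1$ | $a_1=\tau n^{1/p-2\beta^2}$ |
| $p=\infty$ | $m$ | $1$ | $a_i=\tau n^{-\beta(2\beta)^i}$ |

In each case $1\le k\le K\le n$, and $2a_{i-1}\le a_i\le1/2$ for $1\le i\le\nu$. Substitution gives

$$a_0+a_1(k/n)^{1/p}\le C\tau^{1-2\beta}(a_0^2/k)^\beta,\qquad a_0\le C\tau^{1-2\beta}(a_0^2/K)^\beta, \tag{6.10}$$

$$\max(a_i,a_{i+1})\le\tau^{1-2\beta}a_i^{2\beta}\qquad(1\le i\le\nu). \tag{6.11}$$

In the first row, (6.10) uses the identity $\beta(1+2\beta-p\gamma)=\gamma$.

The block consists of rare points $*_1,\dots,*_k$, each of mass $\pi_n/(4n)$, and of the set

$$B=\{(c,b,l,z):\ 1\le c\le K,\ 1\le b\le k,\ 1\le l\le\kappa,\ z=\pm1\},$$

which carries the rest of the mass $\pi_n$ uniformly. The class $\mathscr S_n$ consists of the following functions, all vanishing outside the block.

- The zero function.
- For each array of signs $s(b,l)$ and each integer-valued $w(c)$ with $|w|\le m-1$, the function
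$$f_{s,w}(c,b,l,z)=\frac{a_0}m\{z\,s(b,l)+w(c)\},\qquad f_{s,w}(*_b)=a_1\prod_{l}s(b,l).$$
- For $1\le i\le\min(\nu,m-1)$, the functions $\pm g_i$, where $g_i=a_i$ on $B$ and $g_i=a_{i+1}$ at the rare points.

Let $\mathscr S=\bigcup_n\mathscr S_n$.

*Step 2: Assumption 1 holds.* The test functions of block $n$ are $\mathbb 1_B$, the functions $z\,\mathbb 1\{(b,l)=(b_0,l_0)\}$ on $B$, and the indicators $\mathbb 1\{c=c_0\}$ on $B$. There are at most $n^2$ of them. For $f,f'\in\mathscr S_n$, put

$$\mathcal I(f,f')=\max_\phi\frac{\big(\int(f-f')\phi\,d\mu\big)^2}{\int\phi^2\,d\mu},$$

where $\phi$ ranges over these test functions. A pair $f\ne f'$ falls in one of three cases.

1. One of them is $\pm g_i$; take $i$ maximal. Then $\mathcal I\ge\pi_na_i^2/C$ and $\|f-f'\|_p\le2\max(a_i,a_{i+1})$.
2. They are $f_{s,w}$ and $f_{s',w'}$ with $s\ne s'$, or $f_{s,w}$ and zero. Then $\mathcal I\ge\pi_na_0^2/(Ck\kappa)$ and $\|f-f'\|_p\le2a_0+2a_1(k/n)^{1/p}$.
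3. They are $f_{s,w}$ and $f_{s,w'}$. Then $\mathcal I\ge\pi_na_0^2/(CK)$ and $\|f-f'\|_p\le2a_0$.

By (6.10) and (6.11), in all three cases

$$\mathcal I\ge n^{-3/2},\qquad \|f-f'\|_p\le C\tau^{1-2\beta}(\kappa\,\mathcal I/\pi_n)^\beta\le C(\log n)^{3\beta-2}\,\mathcal I^\beta. \tag{6.12}$$

Consider ordinary regression with $N$ observations, responses in $[-1,1]$ and regression function $f\in\mathscr S$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ every test function $\phi$ of every block $n$ satisfies

$$\Big|\frac1N\sum_iY_i\phi(X_i)-\int f\phi\,d\mu\Big|\le C\Big\{\Big(\frac{\log(nN)}N\int\phi^2d\mu\Big)^{1/2}+\frac{\log(nN)}N\Big\}.$$

Let $\widehat f$ be the first member of the countable class $\mathscr S$ that satisfies all these inequalities, or zero if there is none.

Work on the event above. In each block, the restrictions of $f$ and $\widehat f$ lie in $\mathscr S_n$. Since $|\int(f-\widehat f)\phi\,d\mu|\le\int\phi^2d\mu$, they satisfy $\mathcal I\le C\log(nN)/N$. If they differ, the first part of (6.12) forces $N\le n^2$. The second part then bounds their distance by $C(\log n)^{4\beta-2}N^{-\beta}\le CN^{-\beta}$. As $f$ and $\widehat f$ differ on at most two blocks, $R_{1,p}(N)\le CN^{-\beta}$.

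*Step 3: the experiment of order $m$.* The risk is nonincreasing in the sample size, so we may take $n$ to be a power of two and use block $n$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_k$. Given these, and independently for each $(c,b)$, draw $(s(c,b,l))_{l\le\kappa}$ uniformly among the sign vectors with product $\sigma_b$. Define the response as follows.

- If $X\in B$ has first coordinate $c$, then $Y=(X,\xi)$, where the $\xi(b,l)$, $b\le k$, $l\le\kappa$, are independent signs with means $a_0s(c,b,l)$.
- If $X=*_b$, then $Y=(X,\sigma_b)$.
- If $X$ is outside block $n$, then $Y$ is blank.

The kernel vanishes if some response is blank or if the covariates lie in different blocks. If all covariates $x_j=(c_j,b_j,l_j,z_j)$ lie in $B$, put

$$\varphi=\frac1m\sum_{j=1}^mz_j\,\xi_{j+1}(b_j,l_j),\qquad\text{so that}\qquad r=\frac{a_0}m\sum_{j=1}^mz_j\,s(c_{j+1},b_j,l_j),$$

with indices taken modulo $m$. If exactly $i\ge1$ covariates are rare and $*_b$ is the first of them, put $\varphi=r=a_i\sigma_b$. This kernel is a fixed function of the responses, bounded by one.

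We check that $r\in\mathscr S^{[m]}$. Fix all arguments except the $j$th. Suppose first that they lie in $B$. Since $m\ge2$, the $j$th term of $r$ is $(a_0/m)\,z\,s(c_{j+1},b,l)$ with $c_{j+1}$ fixed. The other terms depend on the free argument only through $c$. The value at $*_b$ is $a_1\sigma_b=a_1\prod_ls(c_{j+1},b,l)$. So the section is one of the functions $f_{s,w}$. Every other section is $\pm g_i$ or zero, because either $k=1$ or $\nu=1$.

*Step 4: the signs are hidden.* Fix $b$ and condition on the covariates. Let $n_c$ count the observations in $B$ with first coordinate $c$; its mean is at most $n^{2\beta}$. By Chernoff's bound, with probability at least $3/4-o(1)$ the point $*_b$ is not observed and $n_c\le2n^{2\beta}$ for all $c$. Work on this event.

The only data that are not independent of $\sigma_b$ are the signs $\xi(b,l)$. Fix $c$, and let $Q_\pm$ be the law of $n_c$ independent signs with mean $\pm a_0$. By Pinsker's inequality, their total variation distance is at most $C\sqrt{n_c}\,a_0\le C\tau\le1/2$. Given $\sigma_b$, the signs observed for this $c$ have the law

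$$\Big(\frac{Q_++Q_-}2\Big)^{\otimes\kappa}+\sigma_b\Big(\frac{Q_+-Q_-}2\Big)^{\otimes\kappa}.$$

These two laws are at total variation distance at most $2^{-\kappa}$. Different values of $c$ are independent given $\sigma_b$, so the total distance is at most $K2^{-\kappa}\le1/8$. Hence every guess of $\sigma_b$ is wrong with probability at least $(3/4-o(1))\cdot7/16\ge1/4$.

Given an estimator $\widehat r$, guess $\sigma_b$ by the sign of the average of $\widehat r$ over $\{*_b\}^\nu\times B^{m-\nu}$. On that set $r=a_\nu\sigma_b$. These $k$ sets are disjoint, and each has mass at least $\pi_n^mn^{-\nu}/C$. If $V$ guesses are wrong, then

$$\|\widehat r-r\|_p\ge C^{-1}a_\nu\,(\pi_n^m\,k\,n^{-\nu})^{1/p}\,V/k.$$

Since $\mathbb EV\ge k/4$, we conclude that $R_{m,p}(n)\gtrapprox a_\nu(kn^{-\nu})^{1/p}$. In the three rows of the table, this is $n^{-\gamma}$, $n^{-2\beta^2}$ and $n^{-\beta(2\beta)^m}$, up to logarithms. $\square$

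### 6.7. Proof of Theorem 3.1

Put $\varepsilon=\sup_{y\le\tau_0}|G^*(y)-G(y)|$. Ties between $Y$ and $C$ have probability zero, so Theorem 7.4 applies with their roles exchanged. Since $\mathbb P(Y>\tau_0)\ge h_0$, it gives $\mathbb E\varepsilon^p\le\mathbb E\varepsilon^2\le C/n$.

Condition on the first half of the sample. By (A.1), the regression function of the kernel (3.1) is

$$r'(\mathbf t)=h_0^m\,\mathbb E\Big[\varphi(Y_1,\dots,Y_m)\prod_j\frac{1-G(Y_j)}{\widehat S(Y_j)}\ \Big|\ (X_1,\dots,X_m)=\mathbf t\Big].$$

On $[0,\tau_0]$, both $1-G$ and $\widehat S$ lie in $[h_0,1]$, and they differ by at most $\varepsilon$. Hence $|r'-h_0^mr|\le C\varepsilon$.

Apply Theorem 2.3 to the second half of the sample, with the kernel $\Phi$, the dictionary $h_0^m\mathscr D$ and the same weights. The index (2.4) of $r'$ is at most $C\{\rho_{n,p}(r)+\varepsilon^p\}$. Divide the estimator by $h_0^m$ and take expectations. As $\rho_{n,p}(r)\ge1/n$, this gives (2.5).

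The estimator still takes finitely many piecewise constant values. Sections 6.5 and 6.8 use the sample only through this fact and (2.5), so their conclusions carry over. $\square$

### 6.8. Proof of Corollary 4.1

We may assume $k_0\le n$. Let $h\le1$ be a dyadic number comparable to $n^{-1/(2s+d_0)}$, and fix a section.

Round the nonzero entries of $B_k$, using $O(\log n)$ binary digits each, to obtain $B_k'$ with $|B_kx-B_k'x|_\infty\le h^{\max(s,1)}$ on $\mathcal X$. This changes $H_k(B_kx)$ by at most $Ch^s$. The set $B_k'(\operatorname{supp}\mu)$ meets at most $Ch^{-d_0}$ dyadic cubes of side $h$. On each of them, replace $H_k$ by its Taylor polynomial at a corner, with coefficients rounded to precision $h^s$.

After truncation, we obtain a dictionary element within $Ch^s$ of the section on the support of $\mu$. Its weight is at most $C\{h^{-d_0}\log n+k_0\log(nd)\}$. Therefore

$$\rho_{n,2}(r)\le C\log n\,\Big\{n^{-2s/(2s+d_0)}+\frac{k_0\log(ed)}n\Big\},$$

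and Theorem 2.3 gives the result. $\square$

## Appendix

**THEOREM 7.1** (Sion, 1958). *Let $U$ and $V$ be compact convex subsets of Euclidean spaces. If $F:U\times V\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\min_U\max_VF=\max_V\min_UF$.*

**THEOREM 7.2** (Marcinkiewicz–Zygmund). *For $2\le p<\infty$ and independent, identically distributed, centred variables $\xi_1,\dots,\xi_M$, we have $\|M^{-1}\sum_a\xi_a\|_p\le C_pM^{-1/2}\|\xi_1\|_p$.*

**THEOREM 7.3** (Pinsker, Le Cam, Fano; see Tsybakov, 2009, Chapter 2).

*(a) $\mathrm{TV}(Q,Q')^2\le\mathrm{KL}(Q,Q')/2$.*

*(b) If the laws $Q$ and $Q'$ have parameters at distance $a$, then every estimator has expected error at least $a\{1-\mathrm{TV}(Q,Q')\}/2$ under one of them.*

*(c) If $k$ laws have pairwise Kullback–Leibler divergences at most $D$, and some test identifies each of them with probability at least $1/2$, then $\log k\le2(D+\log2)$.*

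**THEOREM 7.4** (Bitouzé, Laurent and Massart, 1999). *Let $\widehat F_n$ be the Kaplan–Meier estimator of a lifetime distribution function $F$, under independent censoring with distribution function $G$. There is an absolute constant $C$ such that, for all $x>0$,*

$$\mathbb P\big(\sqrt n\,\|(1-G)(\widehat F_n-F)\|_\infty>x\big)\le2.5\,e^{-2x^2+Cx}.$$
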